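\documentclass[journal]{IEEEtran}

\usepackage{amssymb,amsmath,amsthm,cite}

\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{prob}{Problem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Dir}{\mathcal{D}}
\newcommand{\Pro}{\mathcal{P}}
\newcommand{\Hinf}{\mathcal{H}_{\infty}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\be}{\mathbf{e}}

\begin{document}

\title{A Second-Order Barrier for RC Network Models\\ of Homogeneous Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how fast RC networks, with nonnegative conductances, grounded
capacitors and an arbitrary graph, can approximate diffusion in a homogeneous
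body whose interface lies on its boundary.  For every bounded Lipschitz body in
$\R^d$, with or without uniform cooling, there is a fixed finite set of smooth
boundary inputs on which every such network with $r\geq1$ interior nodes has
frequency-weighted $\Hinf$ error at least $c\,r^{-2/d}$.  This holds however
many interface nodes are used.  On a cube, a uniform mesh attains this rate,
while projections without sign constraints reach $\exp(-c\sqrt r)$.  For a
uniformly grounded $n$-node grid whose $k$ boundary nodes form the interface,
every RC model with relative $\Hinf$ error $o(n^{-2/d})$ needs $\Omega(n)$
nodes, although interface-preserving projections of order $O(k\log^2n)$ reach
any inverse-polynomial error.  For the uniform two-terminal RC line without
leakage, the $r^{-2}$ bound also holds with floating capacitors.  The proofs
rest on an identity for the admittance at three real frequencies, which forces
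an accurate network to be a fine mesh in harmonic coordinates.
\end{abstract}

\section{Introduction}

A reduced model of a thermal or electrical network is easiest to interpret and to reuse when it is again a network.  Balanced truncation and Krylov projection converge quickly on diffusive systems \cite{antoulas}, but they produce couplings of both signs.  Clustering \cite{monshizadeh,ishizaki}, Kron reduction \cite{dorfler} and structure-preserving compression of reversible Markov chains \cite{fornace} keep the conductances nonnegative.  Leiter and Zelazo \cite{leiter} compared the two families on a processor thermal network.  With $402$ states, their interface-preserving graph coarsening has a relative $\Hinf$ error of $24\%$, while balanced truncation has reached machine precision.  They attribute the difference to the physical structure.  Their lower bound is a Hankel singular value, which applies equally to unstructured models.  It therefore leaves open whether a better graph with better weights could close such a gap.

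There is some reason to expect that it could.  For a single terminal, the optimal grids of Druskin and Knizhnerman \cite{druskin} are ladders with positive elements that converge exponentially on bounded frequency ranges.  The many-terminal extension in \cite{mamonov}, however, uses matrix-valued coefficients.  On the negative side, positivity limits the order of monotone difference schemes \cite{godunov} and of splitting methods \cite{sheng,suzuki}, and the leading dispersion term of a periodic conductor has a fixed sign \cite{conca}.  These results concern schemes or media of a prescribed local form, which a reduced model need not have.

The closest earlier work is that of Aznagulov \cite{aznagulov}.  It considers reversible chains with $N$ states and arbitrary graphs that reproduce two modes of the one-dimensional Wright--Fisher diffusion, with the values of the modes at all states confined to a prescribed convex set.  The optimal variance deficit is shown to be of order $N^{-2}$, using an identity for the fourth moment of the jumps and a cut argument.

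Here the model is constrained only by the signs of its elements and by its input--output error.  Its interior nodes carry no prescribed positions or values, and the dimension is arbitrary.  We obtain four results.  (i)~An explicit combination of the admittances of any RC network at three real frequencies is a sum of nonnegative edge terms, and the same combination vanishes for a homogeneous body (Theorem~\ref{thm:identity}).  If it is small, the network must have many interior nodes (Theorem~\ref{thm:count}).  (ii)~For a homogeneous body in $\R^d$ with its interface on the boundary, RC networks with $r$ interior nodes cannot converge faster than $r^{-2/d}$, even on a fixed finite set of smooth inputs (Theorem~\ref{thm:body}).  This is the rate of a second-order mesh, so on a cube no choice of graph and weights improves on the uniform mesh by more than a constant factor.  (iii)~A uniformly grounded grid with its boundary as interface cannot be reduced to an RC network of sublinear size at the accuracy of its own discretization (Theorem~\ref{thm:grid}).  (iv)~For the uniform RC line without leakage, the barrier persists when capacitors between nodes are allowed (Theorem~\ref{thm:line}).  Results (i)--(iii) assume grounded capacitors, as in \cite{leiter}.  Heterogeneous media and interfaces attached to the interior, including the particular chip of \cite{leiter}, are not covered.

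Several of the tools are classical.  Exponential boundary data go back to Calder\'on \cite{calderon}, ground-state transforms and Hardy inequalities on graphs are treated in \cite{keller}, and harmonic coordinates are standard in homogenization \cite{owhadi}.  The final counting step follows the test-function method for lower bounds in cubature \cite{bakhvalov}.

Section~\ref{sec:problem} sets up the models and the problem.  Section~\ref{sec:identity} proves the identity, and Section~\ref{sec:rigidity} turns it into a node count.  Section~\ref{sec:barrier} treats bodies and grids, Section~\ref{sec:line} treats the RC line, and Section~\ref{sec:conclusion} lists open questions.  The upper bounds are proved in the Appendix.

\paragraph*{Notations}
We write $A\lesssim B$, or $A=O(B)$, if $|A|$ is at most a constant times $B$.  Constants depend only on the dimension $d$ and the cooling rate $\sigma$ unless other fixed data are named.  They never depend on the network.  Each edge is given an arbitrary orientation $(a,b)$, and $\Delta f=f_b-f_a$ for a node function $f$.  The sum $\sum_\E$ runs over the edges, with $a,b$ denoting the ends of the current edge.  The coordinate vectors of $\R^d$ are $\be_i$, and $E_\zeta(x)=\exp(\zeta\cdot x)$.  The norm $\|\cdot\|_{C^m}$ is taken on $[0,1]^d$.  For a transfer matrix, $\|\cdot\|_\infty$ is the supremum of the spectral norm over $\operatorname{Re}s\geq0$.

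\section{Network Models and Problem Formulation}\label{sec:problem}

\subsection{RC Networks}

\begin{definition}[RC network]\label{def:rc}
An \emph{RC network} has a finite node set, divided into $k$ interface nodes $\I$ and $r$ interior nodes $\J$, and two matrices.  The conductance matrix $G$ is symmetric, with off-diagonal entries $-g_{ab}\leq0$ and with $G_{\J\J}\succ0$.  The capacitance matrix $C$ is diagonal and nonnegative.  The edges are the pairs with $g_{ab}>0$.  The \emph{admittance} $Y(s)$ is the Schur complement of $K_s=G+sC$ onto $\I$.  If $G\succ0$, the \emph{impedance} is $Z(s)=Y(s)^{-1}$.
\end{definition}

The diagonal of $G$ is otherwise free, so any node may leak to ground.  The class contains every system $(A,B,B^T,0)$ in which $A$ is symmetric, Metzler and Hurwitz and the columns of $B$ are positive multiples of distinct coordinate vectors.  In particular, it contains the partition, Kron and deletion models in the case study of \cite{leiter}, and all their reweightings.

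Interior nodes with no path to $\I$ do not affect $Y$, and we delete them.  For real $s\geq0$, the \emph{$s$-extension} of a vector $p\in\R^\I$ is the node function $u$ with $u=p$ on $\I$ and $K_su=0$ on $\J$.  It satisfies $(K_su)_\I=Y(s)p$.  Since $(K_s)_{\J\J}$ is a nonsingular M-matrix, extension preserves inequalities, and positive data have a strictly positive extension.

A \emph{placement} assigns a point $y_i\in[0,1]^d$ to each $i\in\I$.  For functions $p,p'$ on $[0,1]^d$ we put
\[
Y_s[p,p']=\sum_{i,i'\in\I}p(y_i)\,[Y(s)]_{ii'}\,p'(y_{i'}).
\]
This is the response to the temperature profile $p'$, read as a heat flow weighted by $p$.

\subsection{Homogeneous Bodies}

Let $\Omega\subset[0,1]^d$ be a Lipschitz domain and let $\sigma\geq0$ be a uniform cooling rate.  Any bounded homogeneous body takes this form after a linear change of coordinates and units.  Set
\[
\mathfrak a_s(U,U')=\int_\Omega\nabla U\cdot\nabla U'+(\sigma+s)UU'.
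\]
For smooth $p$, let $U_p\in p+H_0^1(\Omega)$ satisfy $\mathfrak a_s(U_p,\cdot)=0$ on $H_0^1(\Omega)$.  The admittance of the body is the symmetric form
\[
Y_s^\Omega[p,p']=\mathfrak a_s(U_p,U_{p'})=\mathfrak a_s(p,U_{p'}).
\]

A \emph{network model} of $\Omega$ is an RC network with a placement of its interface on $\partial\Omega$.  Its error on a finite set $\Pro$ of smooth profiles is
\begin{equation}\label{eq:err}
\err_\Pro=\max_{p,p'\in\Pro}\ \sup_{\operatorname{Re}s\geq0}
\frac{|Y_s[p,p']-Y_s^\Omega[p,p']|}{|1+s|^2}.
\end{equation}
A weight is needed because admittances grow with frequency.  Our lower bounds use only $s=0,1,2$, so they hold for every weight that is nonzero at these points.

\begin{prob}[optimal network model]\label{prob:rate}
Determine how fast the infimum of $\err_\Pro$ over all network models of $\Omega$ with $r$ interior nodes tends to zero.
\end{prob}

The interface nodes are not counted in Problem~\ref{prob:rate}.  There may be any number of them, with any capacitances and any conductances between them.

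\begin{example}\label{ex:line}
For $\Omega=(0,1)$ and $\sigma=0$, the body is the uniform RC line,
\begin{equation}\label{eq:line}
Y^\Omega(s)=\frac{\sqrt s}{\sinh\sqrt s}
\begin{bmatrix}\cosh\sqrt s&-1\\-1&\cosh\sqrt s\end{bmatrix}.
\end{equation}
One diagonal entry has the expansion $\sqrt s\coth\sqrt s=1+s/(3+s/(5+\cdots))$.  Its truncations are admittances of one-terminal RC networks, and they converge exponentially on bounded frequency ranges.  We will see that the whole matrix cannot be approximated faster than $r^{-2}$.
\end{example}

\section{A Three-Frequency Identity}\label{sec:identity}

We first record the ground-state transform in exponential form.

\begin{lem}[Ground-state identity]\label{lem:ground}
Let $K$ be symmetric with off-diagonal entries $-g_{ab}$, and let $\rho,u$ be positive node functions.  Put $f=\log(u/\rho)$ and $\gamma_{ab}=g_{ab}\rho_a\rho_b$.  For every node function $\psi$,
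\begin{multline}\label{eq:ground}
\sum_a\psi_a\rho_a^2\frac{(Ku)_a}{u_a}=\sum_a\psi_a\rho_a(K\rho)_a\\
+\sum_\E\gamma\bigl[\Delta\psi\sinh\Delta f-(\psi_a+\psi_b)(\cosh\Delta f-1)\bigr].
\end{multline}
\end{lem}
\begin{proof}
At each node,
\[
\rho_a^2(Ku)_a/u_a=\rho_a(K\rho)_a-\sum_{b\neq a}\gamma_{ab}(e^{f_b-f_a}-1).
\]
Multiply by $\psi_a$, sum, and combine the two ends of each edge.
\end{proof}

For $j=0,1,2$ put $\kappa_j=\sqrt{\sigma+j}$.  Then
\[
\kappa_0^2+\kappa_2^2=2\kappa_1^2,\qquad \beta:=2\kappa_1-\kappa_0-\kappa_2>0.
\]
The next lemma is the source of the barrier.

\begin{lem}[Edge inequality]\label{lem:edge}
Let $z_0,z_1,z_2\in\R$ satisfy $\kappa_0z_0+\kappa_2z_2=2\kappa_1z_1$.  Put $z=z_1/\kappa_1$ and
\[
q=\cosh z_0+\cosh z_2-2\cosh z_1.
\]
Then $q\geq0$, and for $j=0,1,2$,
\begin{align}
z^4&\lesssim q,\qquad e^{|z_j|}\lesssim1+q,\label{eq:edge1}\\
\sinh z_j&=\kappa_jz+O(\sqrt q+q),\label{eq:edge2}\\
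\cosh z_j-1&=\tfrac12\kappa_j^2z^2+O(|z|\sqrt q+q).\label{eq:edge3}
\end{align}
\end{lem}
\begin{proof}
Let $w_j=z_j-\kappa_jz$.  Then $w_1=0$ and $\kappa_0w_0+\kappa_2w_2=0$, so
\[
z_0^2+z_2^2=2z_1^2+w_0^2+w_2^2.
\]
By convexity, $\pi_m:=z_0^{2m}+z_2^{2m}-2z_1^{2m}\geq0$ for all $m\geq1$.  For $m\geq2$, equality requires $w_0=w_2=0$ and $|z_0|=|z_2|$, which forces all $z_j$ to vanish.  Let $z_*=\max(|z_0|,|z_2|)$.  By homogeneity and compactness, $\pi_m\geq c_mz_*^{2m}$ with $c_m>0$.  Moreover $|z_1|\leq\lambda z_*$ with $\lambda=(\kappa_0+\kappa_2)/(2\kappa_1)<1$, so we may take $c_m\geq1-2\lambda^{2m}$.  Hence $c=\inf_{m\geq2}c_m>0$, and
\[
q=\sum_{m\geq1}\frac{\pi_m}{(2m)!}
\geq\frac{w_0^2+w_2^2}{2}+c\Bigl(\cosh z_*-1-\frac{z_*^2}{2}\Bigr).
\]
This gives \eqref{eq:edge1} and $|w_j|+z_*^2\lesssim\sqrt q$.  If $z_*\leq1$, then \eqref{eq:edge2} and \eqref{eq:edge3} follow from Taylor's formula.  If $z_*>1$, every term in them is $O(e^{z_*})=O(q)$.
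\end{proof}

For a unit vector $v\in\R^d$ and a function $p$, define
\begin{align*}
T_j^v[p]&=Y_j[\,pE_{-\kappa_jv},\,E_{\kappa_jv}\,],\\
S^v[p]&=2T_1^v[p]-T_0^v[p]-T_2^v[p].
\end{align*}
We call $D_v=S^v[1]$ the \emph{defect} in direction $v$.  The same definitions apply to a body, with $Y^\Omega$ in place of $Y$.  The function $E_{\kappa_jv}$ solves the equation of the body at $s=j$, so
\begin{equation}\label{eq:bodyT}
T_j^v[p]=\kappa_j\int_\Omega v\cdot\nabla p,\qquad D_v=0\qquad\text{for a body}.
\end{equation}

For a network, let $u_j$ be the $j$-extension of $(E_{\kappa_jv}(y_i))_{i\in\I}$, and define
\begin{equation}\label{eq:rho}
\rho=\bigl(u_1^{2\kappa_1}u_0^{-\kappa_0}u_2^{-\kappa_2}\bigr)^{1/\beta},
\qquad\theta=\frac1{\kappa_1}\log\frac{u_1}{\rho}.
\end{equation}
On the interface, $\rho_i=1$ and $\theta_i=v\cdot y_i$.  The choice of $\rho$ makes the numbers $z_j=\Delta\log(u_j/\rho)$ satisfy the hypothesis of Lemma~\ref{lem:edge} on every edge, with $z=\Delta\theta$.  Let $q$ be the resulting edge function and let $\gamma_{ab}=g_{ab}\rho_a\rho_b$.

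\begin{thm}[Defect identity]\label{thm:identity}
For every RC network, placement and unit vector $v$,
\begin{equation}\label{eq:defect}
D_v=2\sum_\E\gamma q\geq0.
\end{equation}
More generally, if $\psi_i=p(y_i)$ on $\I$, then
\begin{equation}\label{eq:flux}
S^v[p]=\sum_\E\gamma\bigl[\omega\,\Delta\psi+(\psi_a+\psi_b)q\bigr],
\end{equation}
where $\omega=2\sinh z_1-\sinh z_0-\sinh z_2$ satisfies $\omega=\beta\Delta\theta+O(\sqrt q+q)$.
\end{thm}
\begin{proof}
With $K=K_j$ and $u=u_j$, the left side of \eqref{eq:ground} is $T_j^v[p]$.  Combine the three identities with coefficients $-1,2,-1$.  The node sums on the right cancel because $2K_1=K_0+K_2$, which leaves \eqref{eq:flux}.  Taking $\psi=1$ gives \eqref{eq:defect}.  The estimate for $\omega$ follows from \eqref{eq:edge2}.
\end{proof}

\begin{remark}
A body thus attains equality in a linear inequality that all RC networks satisfy.  A finite network attains equality only if $\theta$ is constant along every edge.  In particular, no RC network with a path between its two terminals matches \eqref{eq:line} at all three of $s=0,1,2$.
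\end{remark}

\section{Rigidity of Networks with Small Defect}\label{sec:rigidity}

A small defect in one direction gives a coordinate $\theta$ along which the edges are short.  To obtain the exponent $2/d$, we must show that the coordinates for different directions fit together and that the nodes fill a region of $\R^d$.

\subsection{Harmonic Coordinates}

Let $\Dir$ consist of the unit vectors $\pm\be_i$ and $\pm(\be_i+\be_{i'})/\sqrt2$ with $i<i'$, and put
\[
D=\sum_{v\in\Dir}D_v.
\]
We attach a superscript $v$ to the objects of Section~\ref{sec:identity}.  As a reference we use $\bar\rho=\rho^{\be_1}$ and $\bar\gamma=\gamma^{\be_1}$, and for an edge function $\eta$ we write $\|\eta\|^2=\sum_\E\bar\gamma|\eta|^2$.

The ratios $u_j^v/u_j^{\be_1}$ lie between two positive constants on $\I$.  They do so at all nodes, because extension preserves inequalities.  By \eqref{eq:rho}, the same holds for $\Lambda^v=\rho^v/\bar\rho$.  Hence the weights $\gamma^v=\Lambda^v_a\Lambda^v_b\bar\gamma$ are all comparable to $\bar\gamma$.

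A node function $t$ is \emph{$\gamma$-harmonic} if $\sum_b\gamma_{ab}(t_a-t_b)=0$ for all $a\in\J$.  Let $X$ be the $\bar\gamma$-harmonic map with $X_i=y_i$ on $\I$, and let $t^v$ be the $\gamma^v$-harmonic function with $t_i^v=v\cdot y_i$ on $\I$.  By the maximum principle, $X_a\in[0,1]^d$ and $|t^v|\leq2$.

\begin{lem}[Hardy inequality]\label{lem:hardy}
Let $t$ be $\gamma^v$-harmonic for some $v\in\Dir$, with $|t|\leq2$.  If $\psi$ vanishes on $\I$, then
\[
\sum_\E\bar\gamma\,(\psi_a^2+\psi_b^2)(\Delta t)^2\lesssim\|\Delta\psi\|^2.
\]
\end{lem}
\begin{proof}
The function $f=5-t^2$ takes values in $[1,5]$, and $\sum_b\gamma^v_{ab}(f_a-f_b)=\sum_b\gamma^v_{ab}(t_a-t_b)^2$ for $a\in\J$.  Multiply by $\psi_a^2/f_a$ and sum.  The left side becomes $\sum_\E\gamma^v\Delta f\,\Delta(\psi^2/f)$, and $\Delta f\,\Delta(\psi^2/f)\leq(\Delta\psi)^2$ by the arithmetic--geometric mean inequality.
\end{proof}

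A network may contain parts in which $\theta^v$ is very large, such as slow subnetworks attached through weak links.  The cutoff $\xi$ in the next statement removes them.

\begin{prop}[Rigidity]\label{prop:rigid}
There are a node function $\xi$ with values in $[0,1]$, equal to $1$ on $\I$, and an edge function $\eta\geq0$ with $\|\eta\|^2\lesssim D$, such that on every edge
\begin{equation}\label{eq:short}
|\Delta X|^2+|\Delta\xi|+(1-\xi_a)|\Delta X|\lesssim\eta.
\end{equation}
On every edge with $\xi_a+\xi_b>0$ and for every $v\in\Dir$, the function $F^v=\log(u_1^v/\bar\rho)$ satisfies
\begin{equation}\label{eq:expand}
\begin{aligned}
\sinh\Delta F^v&=\kappa_1v\cdot\Delta X+O(\eta+\eta^2),\\
\cosh\Delta F^v-1&=\tfrac12\kappa_1^2(v\cdot\Delta X)^2+O(\eta|\Delta X|+\eta^2).
\end{aligned}
\end{equation}
\end{prop}

\begin{proof}
Call a node function \emph{small} if it vanishes on $\I$, is bounded by a constant, and satisfies $\|\Delta\cdot\|^2\lesssim D$.

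\emph{Step 1: each coordinate is nearly harmonic.}
Let $\delta^v$ be $\theta^v-t^v$ truncated to $[-2,2]$.  It vanishes on $\I$.  Truncation is monotone and $1$-Lipschitz, and $t^v$ is harmonic, so
\[
\|\Delta\delta^v\|^2\lesssim\sum_\E\gamma^v\Delta(\theta^v-t^v)\Delta\delta^v
=\sum_\E\gamma^v\Delta\theta^v\Delta\delta^v.
\]
Apply \eqref{eq:flux} with $p=0$ and $\psi=\delta^v$.  By \eqref{eq:defect} and the Cauchy--Schwarz inequality, the last sum is $O(\sqrt D\,\|\Delta\delta^v\|+D)$.  Thus $\delta^v$ is small.  Define
\[
\chi=\Bigl(1-\sum_{v}|\delta^v|\Bigr)_+,\qquad
\eta_0=\sum_{v}\bigl(\sqrt{q^v}+|\Delta\delta^v|\bigr).
\]
Then $1-\chi$ is small, $|\Delta\chi|\leq\eta_0$, and $\|\eta_0\|^2\lesssim D$.  We claim that
\begin{equation}\label{eq:thetat}
\Delta\theta^v=\Delta t^v+O(\eta_0)\quad\text{if }\chi_a+\chi_b>0.
\end{equation}
Indeed, $|\theta^v-t^v|<1$ at one end of such an edge.  If $|\theta^v-t^v|\leq2$ at the other end, then $\Delta\theta^v-\Delta t^v=\Delta\delta^v$.  Otherwise $\eta_0\geq|\Delta\delta^v|\geq1$, while $|\Delta t^v|\leq4$ and $|\Delta\theta^v|\lesssim\sqrt{\eta_0}$ by \eqref{eq:edge1}.

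\emph{Step 2: the weights nearly solve a common equation.}
The $\kappa_j$ are distinct, so there are numbers $\alpha_j$ with $\sum\alpha_j=1$ and $\sum\alpha_j\kappa_j=\sum\alpha_j\kappa_j^2=0$.  Then $\sum\alpha_jK_j=K_{-\sigma}$.  Let $\psi=O(1)$ vanish on $\I$ and wherever $\chi=0$.  For $K=K_j$, $u=u_j^v$ and $\rho=\rho^v$, the left side of \eqref{eq:ground} is zero.  Combine these identities with the coefficients $\alpha_j$.  The leading terms of \eqref{eq:edge2} and \eqref{eq:edge3} cancel.  By \eqref{eq:thetat}, each edge then contributes at most a constant times
\[
\bar\gamma\bigl[\eta_0|\Delta\psi|+\eta_0(|\psi_a|+|\psi_b|)|\Delta t^v|+\eta_0^2\bigr].
\]
The Cauchy--Schwarz inequality and Lemma~\ref{lem:hardy} give
\begin{equation}\label{eq:common}
\Bigl|\sum_a\psi_a\rho_a^v(K_{-\sigma}\rho^v)_a\Bigr|\lesssim\sqrt D\,\|\Delta\psi\|+D.
\end{equation}

\emph{Step 3: the weights nearly agree.}
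Write $\Lambda=\Lambda^v$, and put $\varphi^v=\chi(\Lambda-1)$ and $\psi=\chi^2(\Lambda-1)$.  Direct expansion gives
\begin{multline}\label{eq:wronskian}
\sum_a\frac{\psi_a}{\Lambda_a}\rho_a^v(K_{-\sigma}\rho^v)_a
-\sum_a\psi_a\Lambda_a\bar\rho_a(K_{-\sigma}\bar\rho)_a
=\sum_\E\bar\gamma\Delta\psi\Delta\Lambda\\
=\|\Delta\varphi^v\|^2-\sum_\E\bar\gamma(\Lambda_a-1)(\Lambda_b-1)(\Delta\chi)^2.
\end{multline}
From $\Delta\varphi^v=\chi_a\Delta\Lambda+(\Lambda_b-1)\Delta\chi$, and the same formula with $a,b$ exchanged in the coefficients, we obtain
\begin{equation}\label{eq:Lambda}
(\chi_a+\chi_b)|\Delta\Lambda|\lesssim|\Delta\varphi^v|+|\Delta\chi|.
\end{equation}
It follows that $|\Delta(\psi\Lambda^{\pm1})|\lesssim|\Delta\varphi^v|+|\Delta\chi|$.  Applying \eqref{eq:common} to both node sums in \eqref{eq:wronskian} yields $\|\Delta\varphi^v\|^2\lesssim\sqrt D\,\|\Delta\varphi^v\|+D$.  Thus $\varphi^v$ is small.

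\emph{Step 4: the coordinates nearly agree.}
The function $\tau^v=t^v-v\cdot X$ vanishes on $\I$.  By harmonicity of $t^v$ and of $X$,
\[
\sum_\E\gamma^v(\Delta\tau^v)^2
=-\sum_\E\bar\gamma(\Lambda_a\Lambda_b-1)(v\cdot\Delta X)\Delta\tau^v.
\]
We have $|\Lambda-1|\lesssim|\varphi^v|+(1-\chi)$, and the right side is small.  By Lemma~\ref{lem:hardy} applied to $v\cdot X$, the sum is $O(\sqrt D\,\|\Delta\tau^v\|)$.  Thus $\tau^v$ is small.

\emph{Step 5: conclusion.}
Let $\xi=(2\chi-1)_+$, so that $1-\xi$ is small, and let
\[
\eta=\eta_0+\sum_v\bigl(|\Delta\varphi^v|+|\Delta\tau^v|\bigr)+(2-\xi_a-\xi_b)|\Delta X|.
\]
Then $\|\eta\|^2\lesssim D$, where the last term is bounded by Lemma~\ref{lem:hardy}.  The second and third terms of \eqref{eq:short} are clearly $O(\eta)$.  If $\xi_a=\xi_b=0$, so is the first, since $|\Delta X|\leq\sqrt d$.

On any other edge, $\chi_a+\chi_b>1/2$.  Since $F^v=\kappa_1\theta^v+\log\Lambda^v$, \eqref{eq:thetat} and \eqref{eq:Lambda} give
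\[
\Delta\theta^v=v\cdot\Delta X+O(\eta),\qquad
\Delta F^v=\kappa_1v\cdot\Delta X+O(\eta).
\]
By \eqref{eq:edge1}, $|\Delta X|^2\lesssim\min(1,\eta+\eta^2)\lesssim\eta$, which completes \eqref{eq:short}.  If $\eta\leq1$, then $|\Delta F^v|\lesssim\sqrt\eta$, and \eqref{eq:expand} follows from Taylor's formula.  If $\eta>1$, it follows from $e^{|\Delta F^v|}\lesssim1+q^v\lesssim\eta^2$.
\end{proof}

\subsection{A Divergence Formula and the Node Count}

The matrices $vv^T$, $v\in\Dir$, span the symmetric matrices.  For a smooth vector field $P$ we can therefore write
\begin{equation}\label{eq:traceless}
\tfrac12(\nabla P+\nabla P^T)-\tfrac1d(\dv P)I_d=\sum_{v\in\Dir}p_v\,vv^T,
\end{equation}
where each $p_v$ is a fixed linear combination of the first derivatives of $P$.  Taking traces shows that $\sum_vp_v=0$.  Define
\begin{multline*}
\Phi[P]=\frac1{2\kappa_1}\sum_{i=1}^d\bigl(T_1^{\be_i}-T_1^{-\be_i}\bigr)[P_i]\\
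+\frac1{2\kappa_1^2}\sum_{v\in\Dir}\bigl(T_1^{v}+T_1^{-v}\bigr)[p_v].
\end{multline*}
This number depends only on $Y(1)$ and on the values of $P$ and $\nabla P$ at the points $y_i$.  By \eqref{eq:bodyT},
\begin{equation}\label{eq:bodyPhi}
\Phi[P]=\int_\Omega\dv P\qquad\text{for a body}.
\end{equation}
A network of small defect satisfies the same formula, with a sum over its nodes in place of the integral.  We write $\mathrm{id}$ for the field $x\mapsto x$.

\begin{lem}[Divergence formula]\label{lem:div}
There are weights $m_a\geq0$, with sum $M\lesssim|\Phi[\mathrm{id}]|+D$, such that for every smooth $P$,
\begin{equation}\label{eq:div}
\Bigl|\Phi[P]-\sum_am_a\dv P(X_a)\Bigr|\lesssim(\sqrt{MD}+D)\|P\|_{C^2}.
\end{equation}
\end{lem}
\begin{proof}
Let $m_a$ be the sum of $\bar\gamma|\Delta X|^2/d$ over the edges that start at $a$.  Then $M=\|\Delta X\|^2/d$.  The edge function $R=\eta|\Delta X|+\eta^2$ satisfies $\sum_\E\bar\gamma R\lesssim\sqrt{MD}+D$.

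Let $\|p\|_{C^1}\leq1$ and $\psi_a=\xi_ap(X_a)$.  Apply \eqref{eq:ground} with $K=K_1$, $u=u_1^v$ and $\rho=\bar\rho$.  The left side is $T_1^v[p]$.  The node sum on the right, which we call $W[p]$, is linear in $p$ and independent of $v$.  By \eqref{eq:short},
\begin{gather*}
\Delta\psi=\Delta p(X)+O(\eta),\qquad|\Delta\psi|\lesssim\min(1,|\Delta X|+\eta),\\
|\psi_a+\psi_b-2p(X_a)|\,|\Delta X|^2\lesssim\eta|\Delta X|.
\end{gather*}
Together with \eqref{eq:expand}, these show that the bracket in \eqref{eq:ground} equals
\[
\kappa_1\Delta p(X)\,(v\cdot\Delta X)-\kappa_1^2\,p(X_a)(v\cdot\Delta X)^2+O(R).
\]
This also holds if $\xi_a=\xi_b=0$, because the bracket is then zero and $|\Delta X|\lesssim\eta$.

Now let $\|P\|_{C^2}\leq1$ and substitute into the definition of $\Phi$.  The terms $W$ cancel in each difference, and they cancel in the second sum because $\sum_vp_v=0$.  Hence
\[
\Phi[P]=\sum_\E\bar\gamma\Bigl[\Delta P(X)\cdot\Delta X-\sum_vp_v(X_a)(v\cdot\Delta X)^2+O(R)\Bigr].
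\]
By Taylor's formula, $\Delta P(X)\cdot\Delta X=\Delta X^T\nabla P(X_a)\Delta X+O(|\Delta X|^3)$, and $|\Delta X|^3\lesssim R$.  By \eqref{eq:traceless}, the bracket is therefore $|\Delta X|^2\dv P(X_a)/d+O(R)$, which proves \eqref{eq:div}.  For $P=\mathrm{id}$ we get $dM\leq|\Phi[\mathrm{id}]|+O(\sqrt{MD}+D)$, which gives the bound on $M$.
\end{proof}

For a smooth, compactly supported function $\phi$ on $\R^d$, put
\[
P_\phi(x)=\be_1\int_{-\infty}^{x_1}\phi(t,x_2,\ldots,x_d)\,dt,
\]
so that $\dv P_\phi=\phi$.

\begin{thm}[Node count]\label{thm:count}
Let $\phi\geq0$ be smooth and compactly supported, and let $\Gamma\geq1$.  There is $c>0$, depending only on $d,\sigma,\phi,\Gamma$, with the following property.  Suppose an RC network with $r$ interior nodes has a placement that avoids $\operatorname{supp}\phi$, and that
\[
|\Phi[\mathrm{id}]|\leq\Gamma,\qquad\Phi[P_\phi]\geq1/\Gamma.
\]
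Then $D\geq c\,(r+1)^{-2/d}$.
\end{thm}
\begin{proof}
Constants in this proof may depend on $\phi$ and $\Gamma$.  We may assume that $D$ is below a small constant.  Lemma~\ref{lem:div} then gives $M\lesssim1$ and
\begin{equation}\label{eq:mass}
\sum_am_a\phi(X_a)\geq\frac1{2\Gamma}.
\end{equation}
Only interior nodes contribute to this sum, so $r\geq1$.

We construct a field that is uniformly small but has divergence bounded below at every interior node.  Let $\ell=\nu r^{-1/d}$, with $\nu\in(0,1]$ to be chosen.  For each $a\in\J$ pick a point of $\ell\mathbb Z^d$ nearest to $X_a$, and let $\mathcal Z$ be the set of these at most $r$ points.  Define
\[
\Psi(x)=\frac{x}{(1+|x|^2)^{d/2}},\qquad
Q(x)=\ell\sum_{z\in\mathcal Z}\Psi\Bigl(\frac{x-z}{\ell}\Bigr).
\]
Since $\dv\Psi=d(1+|x|^2)^{-d/2-1}>0$, we have $\dv Q(X_a)\gtrsim1$ for all $a\in\J$.

The derivatives of $\Psi$ of order $j\leq2$ are $O((1+|x|)^{1-d-j})$.  If $z$ is the $i$th nearest point of $\mathcal Z$ to $x$, then $1+|x-z|/\ell\gtrsim i^{1/d}$.  The derivatives of $Q$ of order $j$ are therefore at most a constant times $\ell^{1-j}\sum_{i\leq r}i^{(1-d-j)/d}$.  This gives
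\[
|Q|\lesssim\ell r^{1/d}=\nu,\qquad\|Q\|_{C^2}\lesssim1/\ell.
\]

The field $\phi Q$ vanishes near every $y_i$, so $\Phi[\phi Q]=0$.  Its divergence is $\phi\dv Q+\nabla\phi\cdot Q$.  By \eqref{eq:mass} and \eqref{eq:div},
\[
1\lesssim\sum_am_a\phi(X_a)\dv Q(X_a)\lesssim\nu+\sqrt D/\ell.
\]
Taking $\nu$ to be a small constant gives $\sqrt D\gtrsim r^{-1/d}$.
\end{proof}

\section{The Barrier for Bodies and Grids}\label{sec:barrier}

\subsection{Homogeneous Bodies}

\begin{thm}[Second-order barrier]\label{thm:body}
Let $\Omega\subset[0,1]^d$ be a Lipschitz domain and let $\sigma\geq0$.  There are a finite set $\Pro$ of smooth profiles and a constant $c>0$, depending only on $\Omega$ and $\sigma$, such that every network model of $\Omega$ with $r$ interior nodes satisfies
\[
\err_\Pro\geq c\,(r+1)^{-2/d}.
\]
The bound remains true if the supremum in \eqref{eq:err} is restricted to $s\in\{0,1,2\}$.
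\end{thm}
\begin{proof}
Fix a smooth $\phi\geq0$ with compact support in $\Omega$ and $\int\phi=1$.  The numbers $D$, $\Phi[\mathrm{id}]$ and $\Phi[P_\phi]$ are fixed linear combinations of finitely many values $Y_j[p,p']$ with $j\in\{0,1,2\}$.  Let $\Pro$ be the set of profiles that occur.  By \eqref{eq:bodyT} and \eqref{eq:bodyPhi}, the three numbers equal $0$, $d|\Omega|$ and $1$ for the body.  For the model they differ from these values by $O(\err_\Pro)$.  If $\err_\Pro$ exceeds a small constant, there is nothing to prove.  Otherwise Theorem~\ref{thm:count} applies with $\Gamma=d+1$, and $(r+1)^{-2/d}\lesssim D\lesssim\err_\Pro$.
\end{proof}

The next proposition shows that the exponent is sharp and that the sign constraints are responsible for it.  It uses standard constructions and is proved in the Appendix.

\begin{prop}[Upper bounds]\label{prop:upper}
Fix $\Omega$, $\sigma\geq0$ and a finite set $\Pro$ of smooth profiles, and let constants depend on these data.
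\begin{enumerate}
\item If $\Omega=(0,1)^d$, then for every $r$ a uniform mesh gives a network model with at most $r$ interior nodes and $\err_\Pro\lesssim(r+1)^{-2/d}$.
\item For every $r$ there is a real subspace $\mathcal W\subset H_0^1(\Omega)$ of dimension at most $r$ such that the Galerkin model, in which $U_p$ is sought in $p+\mathcal W$, has $\err_\Pro\lesssim\exp(-c\sqrt r)$.
\end{enumerate}
\end{prop}

For the cube, and for any $\Pro$ containing the profiles of Theorem~\ref{thm:body}, the answer to Problem~\ref{prob:rate} is thus $\Theta(r^{-2/d})$.  Error $\varepsilon$ requires $\Theta(\varepsilon^{-d/2})$ interior nodes in a network, against $O(\log^2(1/\varepsilon))$ interior states in a projection.

\subsection{Grounded Grids}

We now take the full model to be a finite network and use the unweighted relative $\Hinf$ error of the impedance, as in \cite{leiter}.  Let $\sigma>0$ and $h=1/N$.  The \emph{grid} has the $n=(N+1)^d$ nodes $\{0,h,\ldots,1\}^d$, nearest-neighbor graph Laplacian $L$, and
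\[
G=h^{d-2}L+\sigma h^dI_n,\qquad C=h^dI_n.
\]
Its state matrix is $-(h^{-2}L+\sigma I_n)$.  Its interface consists of the $k=\Theta(h^{1-d})$ boundary nodes, and its impedance is $Z$.  Following \cite{leiter}, an orthogonal projection is \emph{interface preserving} if its range contains the interface coordinates.

\begin{thm}[Grids are incompressible]\label{thm:grid}
For every $d\geq1$ and $\sigma>0$ there is $c>0$ such that the following hold for all $N$.
\begin{enumerate}
\item Every RC network with the same interface, a positive definite conductance matrix, and $n'\leq cn$ nodes in total has an impedance $Z'$ with
\[
\|Z-Z'\|_\infty\geq c\,(n')^{-2/d}\,\|Z\|_\infty.
\]
\item For every $\varepsilon\in(0,1/2)$ there is an interface-preserving orthogonal projection of order $O(k\log^2(n/\varepsilon))$ with relative $\Hinf$ error at most $\varepsilon$.
\end{enumerate}
\end{thm}

\begin{proof}
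The second claim is proved in the Appendix.  For the first, we may assume that $N$ is large, since otherwise the claim is vacuous for small $c$.  Place each interface node at its grid position and let $s\in\{0,1,2\}$.  Fix $\phi$ and $\Pro$ as in the proof of Theorem~\ref{thm:body} for the cube.

\emph{A comparison estimate.}  Suppose $w$ vanishes on $\I$ and $|K_sw|\leq\mu h^d$ on $\J$.  The function $x_i(1-x_i)$ is nonnegative, and $K_s$ maps it to at least $2h^d$ on $\J$.  Hence $|w|\leq\mu x_i(1-x_i)$ for each $i$.  In particular $|w|\leq\mu h$ at the neighbors of $\I$, so
\begin{equation}\label{eq:compare}
K_sw=O(\mu h^{d-1})\quad\text{on }\I.
\end{equation}

\emph{The functionals of the grid.}  Let $\zeta=\kappa_jv$.  By Taylor's formula, $K_jE_\zeta=O(h^{d+2})$ on $\J$.  Apply \eqref{eq:compare} to $w=u_j^v-E_\zeta$ with $\mu=O(h^2)$.  For each fixed smooth $p$, this gives
\[
T_j^v[p]=\sum_{a\in\I\cup\J}p_a\frac{(K_jE_\zeta)_a}{(E_\zeta)_a}+O(h^2).
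\]
By Lemma~\ref{lem:ground} with $\rho=1$, the sum equals
\begin{multline*}
\kappa_j^2h^d\sum_ap_a+h^{d-2}\sum_\E\bigl[\Delta p\,\sinh(\zeta\cdot\Delta x)\\
-(p_a+p_b)(\cosh(\zeta\cdot\Delta x)-1)\bigr].
\end{multline*}
For $p=1$, the terms proportional to $\kappa_j^2$ cancel in $S^v[1]$.  The $O(h^{-d})$ edges contribute $O(h^{d+2})$ each, so $D\lesssim h^2$.  For general $p$, the sums are Riemann sums and $T_1^v[p]\to\kappa_1\int v\cdot\nabla p$ as $h\to0$.  Thus $\Phi[\mathrm{id}]\to d$ and $\Phi[P_\phi]\to1$.

\emph{From impedance to admittance.}  Let $\varepsilon$ be the relative error, and normalize by $\tilde Y=h^{1-d}Y$ and $\tilde E=h^{d-1}(Z-Z')$.  On a grid line with end node $0$, every function satisfies $u_0^2\leq2h\sum u_a^2+2h^{-1}\sum(\Delta u)^2$.  Summing over the lines gives $h^{d-1}\sum_\I u_i^2\lesssim u^TGu$.  Since $Z$ has negative real poles and positive semidefinite residues, $\|Z\|_\infty=\|Z(0)\|_2\lesssim h^{1-d}$.  Therefore $\|\tilde E(s)\|_2\lesssim\varepsilon$.

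Next, $Y(s)\preceq(K_s)_{\I\I}$ gives $\|\tilde Y(s)\|_2\lesssim1/h$.  For $d=1$, linear trial functions give $\|\tilde Y(s)\|_2\lesssim1$.  For $d\geq2$ we have $n'\geq k\geq h^{1-d}$, and hence $(n')^{-2/d}\leq h$.  So the claim is immediate unless $\varepsilon$ is below a small constant if $d=1$, or below a small multiple of $h$ if $d\geq2$.  In that case $\|\tilde Y\tilde E\|_2\leq1/2$, and the admittance $Y'$ of the model satisfies
\[
h^{1-d}(Y'-Y)=\tilde Y\tilde E(I_k-\tilde Y\tilde E)^{-1}\tilde Y.
\]
For $p\in\Pro$ we have $K_sp=O(h^d)$ on $\J$ and $K_sp=O(h^{d-1})$ on $\I$.  By \eqref{eq:compare}, the entries of $\tilde Y(s)p_\I$ are $O(1)$.  Consequently
\[
|Y_s'[p,p']-Y_s[p,p']|\lesssim h^{d-1}k\,\varepsilon\lesssim\varepsilon,\qquad p,p'\in\Pro.
\]

\emph{Conclusion.}  The model satisfies the hypotheses of Theorem~\ref{thm:count} with $\Gamma=d+1$, and its defect is $O(h^2+\varepsilon)$.  Thus $(n')^{-2/d}\lesssim h^2+\varepsilon$.  Since $h^2\leq4n^{-2/d}$, the term $h^2$ can be absorbed into the left side when $n'\leq cn$ and $c$ is small.
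\end{proof}

\section{Case Study: The Uniform RC Line}\label{sec:line}

Circuit models often contain floating capacitors, which join two nodes.  For the line of Example~\ref{ex:line}, they do not remove the barrier.  The proof combines the defect identity with a cut argument similar to that of \cite{aznagulov}.

\begin{thm}[Floating capacitors]\label{thm:line}
In Definition~\ref{def:rc}, let $C$ be any positive semidefinite matrix with off-diagonal entries $-c_{ab}\leq0$.  There is an absolute constant $c>0$ such that every such network with two interface nodes and $r$ interior nodes satisfies
\[
\max_{s\in\{0,1,2\}}\|Y(s)-Y^\Omega(s)\|_2\geq c\,(r+1)^{-2},
\]
where $Y^\Omega$ is given by \eqref{eq:line}.
\end{thm}
\begin{proof}
Let $\varepsilon$ be the left side.  By continuity we may add a small conductance between every pair of nodes, so that all $u_j$ are positive.  Place the terminals at $0$ and $1$, take $\sigma=0$ and $v=1$, and define $\rho,\theta,z_j,q,\gamma,\omega$ as before.  Now $z_1=\Delta\theta$ and $z_2=\sqrt2\,z_1$.  Put
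\[
\gamma'=c_{ab}\rho_a\rho_b,\qquad q'=\cosh z_2-\cosh z_1,
\]
and $\omega'=\sinh z_1-\sinh z_2$.  Then $q'\geq(\Delta\theta)^2/2$ and $|\omega'|\lesssim|\Delta\theta|+q'$.  The off-diagonal entries of $K_j$ are $-(g_{ab}+jc_{ab})$, so Lemma~\ref{lem:ground} gives \eqref{eq:flux} with the additional term
\[
2\sum_\E\gamma'\bigl[\omega'\Delta\psi+(\psi_a+\psi_b)q'\bigr].
\]
By \eqref{eq:bodyT}, $S^v[p]=\beta(p(1)-p(0))+O(\varepsilon)$ whenever $|p|\leq1$.  The choice $\psi=1$ gives
\[
\sum_\E\bigl[\gamma(\Delta\theta)^4+\gamma'(\Delta\theta)^2\bigr]\lesssim\sum_\E(\gamma q+\gamma'q')\lesssim\varepsilon.
\]

The values of $\theta$ divide $(0,1)$ into at most $r+1$ open intervals.  Those of length at least $\ell=1/(2r+2)$ have total length at least $1/2$.  An edge crosses a set of levels of measure $|\Delta\theta|$.  By averaging, some level $\tau$ in a long interval satisfies
\[
\sum_{\E_\tau}\bigl(\gamma|\Delta\theta|^3+\gamma'|\Delta\theta|\bigr)\lesssim\varepsilon,
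\]
where $\E_\tau$ is the set of edges crossing $\tau$.  All these edges have $|\Delta\theta|\geq\ell$.  Let $\psi$ be the indicator of $\{\theta>\tau\}$, which agrees with $p(x)=x$ at the terminals.  Then, using the Cauchy--Schwarz inequality for the term $\gamma\sqrt q$,
\begin{align*}
\beta&\lesssim\varepsilon+\sum_{\E_\tau}\bigl(\gamma|\Delta\theta|+\gamma\sqrt q+\gamma'|\Delta\theta|\bigr)\\
&\lesssim\varepsilon\,(1+\ell^{-2}+\ell^{-3/2}).
\end{align*}
Hence $\varepsilon\gtrsim\ell^2$.
\end{proof}

By Proposition~\ref{prop:upper}, the ladder of equal $\pi$-sections is therefore optimal in the error \eqref{eq:err}, up to a constant factor, among all such networks.

\section{Conclusions}\label{sec:conclusion}

For a homogeneous body with its interface on the boundary, slow convergence of network models cannot be cured by a better reduction algorithm.  The body attains equality in an inequality satisfied by all RC networks with grounded capacitors, and near equality forces a network to spread its nodes through the body at a spacing of order $\sqrt\varepsilon$.  The resulting rate $r^{-2/d}$ is attained on the cube by a uniform mesh, while models without sign constraints converge root-exponentially.

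The argument needs exact exponential solutions, and for $d\geq2$ it needs inputs distributed over the whole boundary.  It remains open which rate holds for heterogeneous media, for a few interface nodes attached to the interior as in \cite{leiter}, and for floating capacitors when $d\geq2$.

\appendices
\section{Proofs of the Upper Bounds}

For $\operatorname{Re}s\geq0$ put $\lambda=1+|s|$ and $\|w\|_s^2=\|\nabla w\|_{L^2}^2+\lambda\|w\|_{L^2}^2$.  The form $\mathfrak a_s$ is bounded in this norm, and $|\mathfrak a_s(w,\bar w)|\gtrsim\|w\|_s^2$ on $H_0^1(\Omega)$, uniformly in $s$.  For $p\in\Pro$ write $U=U_p=p+W$.  Then
\begin{equation}\label{eq:W}
W=-(s+H)^{-1}\bigl((\sigma+s)p-\dv\nabla p\bigr),
\end{equation}
where $H=\sigma-\dv\nabla$ with Dirichlet conditions.  It follows that $\|W\|_{L^2}\lesssim1$ and $\|W\|_s\lesssim\lambda^{1/2}$.  Primes refer to a second profile $p'$.

\begin{proof}[Proof of Proposition~\ref{prop:upper}, part 1]
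Take $h=1/N$ with $(N-1)^d\leq r<N^d$.  Use linear finite elements with lumped masses on the Kuhn triangulation of the grid.  On the reference simplex the barycentric coordinates are $1-x_1,x_1-x_2,\ldots,x_d$, and their gradients have nonpositive mutual inner products.  The discrete form $\mathfrak a_s^h$ therefore defines a network model with $(N-1)^d$ interior nodes.  It is bounded and coercive in the same sense as $\mathfrak a_s$.  Interpolating the product of two linear functions on each simplex gives
\[
|\mathfrak a_s^h(w,w')-\mathfrak a_s(w,w')|\lesssim\lambda h^2\|\nabla w\|_{L^2}\|\nabla w'\|_{L^2}.
\]

If $\lambda h^2>1$, both admittances are $O(\lambda)=O(h^2\lambda^2)$.  Suppose $\lambda h^2\leq1$.  On a convex domain, the $H^2$ norm of a function in $H_0^1$ is bounded by the $L^2$ norm of its Laplacian \cite{grisvard}, so $\|U\|_{H^2}\lesssim\lambda$.  Let $V$ be the nodal interpolant of $p$ plus the Scott--Zhang interpolant of $W$.  The latter preserves zero boundary values and has errors $O(h^2\|W\|_{H^2})$ in $L^2$ and $O(h\|W\|_{H^2})$ in $H^1$ \cite{scott}.  Hence $\|V-U\|_s\lesssim h\lambda$ and $\|\nabla V\|_{L^2}\lesssim\lambda^{1/2}$.

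Let $U_h$ be the discrete solution.  For finite element functions $w$ vanishing on the boundary,
\[
\mathfrak a_s^h(V-U_h,w)=(\mathfrak a_s^h-\mathfrak a_s)(V,w)+\mathfrak a_s(V-U,w),
\]
so $\|V-U_h\|_s\lesssim h\lambda$.  The admittance error equals
\begin{multline*}
-\mathfrak a_s^h(V-U_h,V'-U_h')+(\mathfrak a_s^h-\mathfrak a_s)(V,V')\\
+\mathfrak a_s(V-U,V'-U')+\mathfrak a_s(V-U,U')+\mathfrak a_s(U,V'-U').
\end{multline*}
The first three terms are $O(h^2\lambda^2)$.  By Green's formula the fourth is $\int_{\partial\Omega}(V-p)\,\partial_nU'=O(h^2\lambda)$, and likewise the fifth.  Thus $\err_\Pro\lesssim h^2\leq(r+1)^{-2/d}$.
\end{proof}

\begin{proof}[Proof of part 2 of Proposition~\ref{prop:upper} and of Theorem~\ref{thm:grid}]
Both use rational Krylov spaces.  Let $H$ be self-adjoint with spectrum in $[\lambda_0,\infty)$, where $\lambda_0>0$ is fixed, and let $s_{\max}\geq2$.  Cover the set $\{\operatorname{Re}s\geq0,\ |s|\leq s_{\max}\}$ by $O(\log s_{\max})$ discs $|s-s_l|\leq|s_l+\lambda_0|/2$ with $\operatorname{Re}s_l\geq0$.  On such a disc, $\Theta=(s_l-s)(s_l+H)^{-1}$ commutes with $H$ and has norm at most $1/2$, and
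\[
\sum_{i=1}^{m}(s_l-s)^{i-1}(s_l+H)^{-i}f=(I-\Theta^m)(s+H)^{-1}f.
\]
So a space containing the real and imaginary parts of all $(s_l+H)^{-i}f$ with $i\leq m$ approximates $(s+H)^{-1}f$ with relative error $2^{-m}$ in the energy norm of $H+|s|$.  The Galerkin solution is quasi-optimal in this norm.  By symmetry, the output error is the bilinear form evaluated on two state errors, so it carries a factor $4^{-m}$.

For the body, use \eqref{eq:W} and let $f$ range over $p$ and $\dv\nabla p$ for $p\in\Pro$.  The admittance error is $O(4^{-m}\lambda)$ for $|s|\leq s_{\max}$ and $O(\lambda)$ for all $s$.  With $s_{\max}=4^m$, the space has dimension $O(m^2)$ and $\err_\Pro\lesssim4^{-m}$.

For the grid, let $H=h^{-2}L+\sigma I_n$ and write $Z(s)=B^T(s+H)^{-1}B$, where $B$ is $h^{-d/2}$ times the interface selector.  Let $f$ range over the columns of $B$, and include these columns in the space, which makes the projection interface preserving.  For a unit input, the squared energy norm of the state is at most $2\|Z(0)\|_2$.  The error is therefore $O(4^{-m}\|Z\|_\infty)$ for $|s|\leq s_{\max}$.  For larger $|s|$, both impedances have norm at most $\|B\|_2^2/|s|\leq\|H\|_2\|Z\|_\infty/s_{\max}$.  Take $m=O(\log(1/\varepsilon))$ and $s_{\max}=2\|H\|_2/\varepsilon$.  Since $\|H\|_2\lesssim h^{-2}$, the order is $O(km\log s_{\max})=O(k\log^2(n/\varepsilon))$.
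\end{proof}

\end{document}
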